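# The critical order 1/3 for time-fractional Navier–Stokes equations on the torus with additive white-in-time noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Navier–Stokes equations on the two- and three-dimensional torus with a Caputo derivative of order $\eta$, dissipation of order $\alpha$, smooth data, and additive noise that is white in time and smooth in space. For $\eta\le 1/2$ the stochastic convolution has infinite variance and there is no mild solution. We show that the threshold for convergence of the regularized problem is nevertheless $\eta=1/3$.

For $\eta>1/3$, the solutions driven by mollified noise, minus an explicit Gaussian term, converge locally uniformly in time in every Sobolev norm, to a limit independent of the mollifier. One deterministic counterterm is used, and it vanishes for Fourier-diagonal noise. The convergence holds up to a positive stopping time, and for all times in dimension two if the viscosity is positive and $\alpha>1$. For $\eta\le1/3$ and every nonzero noise, no additive counterterm independent of the initial datum gives this convergence for all data. For spatially uniform noise we identify the obstruction as a divergent eddy viscosity.

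## 1. Introduction

The mathematical theory of randomly forced Navier–Stokes equations goes back to Bensoussan and Temam [2]. Da Prato and Debussche [6] later solved the two-dimensional equations with space-time white noise. There the velocity is only a distribution in space, and the convection term is defined by a Wick product.

Replacing the time derivative by a Caputo derivative gives the fluid a memory. Carvalho-Neto and Planas [3] constructed mild solutions of the deterministic equations. Zou, Lv and Wu [19] considered fractional Brownian forcing. Daw and Lechiheb [7] treat Hermite noise of Hurst index $H>1/2$ in two dimensions, under the condition $\eta+2H>2$. Zhang and Yin [18] study renormalized time-fractional heat equations with spatially singular noise.

Our starting point is the paper of Chaudhary, Reich and Nieto [4]. They combine a Caputo derivative, a fractional Laplacian of order $\alpha\in(1,2)$ and white-in-time noise, and they formulate existence and controllability results for $\eta\in(0,1)$. For nonzero additive noise, however, the variance of the stochastic integral in the mild formulation is comparable to $\int_0^t(t-r)^{2\eta-2}dr$. This is infinite when $\eta\le1/2$, however smooth the noise is in space. The same barrier appears in the theory of Chen, Kim and Kim [5]. To our knowledge, no solution theory for the Navier–Stokes problem was available in this half of the parameter range.

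We consider, on $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$ with $d\in\{2,3\}$, the equation
$$
\partial_t^\eta z+\nu(-\Delta)^{\alpha/2}z+(z\cdot\nabla)z+\nabla p=f+\sum_{m\ge1}\sigma_m(x)\frac{dW^m}{dt},\tag{1.1}
$$
together with
$$
\nabla\cdot z=0,\qquad z(0)=z_0.\tag{1.2}
$$
Here $\eta\in(0,1)$, $\nu\ge0$ and $\alpha\in(0,2]$. The $W^m$ are independent Brownian motions, the $\sigma_m$ are smooth divergence-free fields, and $f$ is a spatially smooth adapted force, such as a control. We mollify the noise in time at scale $\varepsilon$, let $\varepsilon\to0$, and prove the following for smooth $z_0$.

* **For $\eta>1/3$** the approximations, with one explicit counterterm, converge up to a positive stopping time to a unique renormalized solution. It is global if $d=2$, $\nu>0$ and $\alpha>1$ (Theorem 1).
* **For $\eta\le1/3$** and every nonzero noise, convergence in the sense of Theorem 1 cannot hold for all initial data, whatever data-independent forces are used as counterterms (Theorem 2).
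* **For $\eta\le 1/3$, $f=0$ and mean-zero data**, isotropic spatially uniform noise acts as an additional viscosity of size $\varepsilon^{3\eta-1}$, or $\log(1/\varepsilon)$ when $\eta=1/3$ (Theorem 3).

The threshold does not depend on $d$, $\nu$ or $\alpha$. After subtracting explicit random terms as in [6], we are left with transport by a velocity that is a distribution in time, of regularity just below $\eta-1/2$. We control it by the dissipation contained in the Caputo derivative itself. This supplies $\eta/2$ derivatives in time, and $\eta/2>1/2-\eta$ exactly when $\eta>1/3$.

Unlike [4], we use periodic boundary conditions and additive noise. We make no claim about no-slip domains, multiplicative noise or controllability. The results depend on one another as follows.

| Result | Uses |
|---|---|
| Lemma 4 | Lemma 3 |
| Lemmas 5–7 | Lemmas 1, 2 |
| Theorem 1 | Lemmas 4, 6, 7 |
| Theorem 2 | Lemmas 1, 8 |
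| Theorem 3 and the example | Lemmas 1, 6–8 |

## 2. Notations and preliminaries

Let $H^k$ be the space of divergence-free fields in the Sobolev space of order $k$ on $\mathbb T^d$. For integers $k\ge0$ we use the inner product $\langle u,w\rangle_k=\sum_{|\gamma|\le k}\langle\partial^\gamma u,\partial^\gamma w\rangle_{L^2}$. Put $H^\infty=\bigcap_kH^k$. Convergence and boundedness in a space with index $\infty$ are meant for every $k$. Constants $C$ may depend on $k$, the time horizon $T$ and the fixed parameters, but not on $\varepsilon$.

With $P$ the Helmholtz projection, set
$$
A=\nu(-\Delta)^{\alpha/2},\qquad B(u,w)=P(u\cdot\nabla)w,\qquad L_Vu=B(V,u)+B(u,V).
$$
We use the standard estimates [13, Chapter 3]
$$
\begin{gathered}
|\langle B(u,u),u\rangle_k|\le C\|u\|_3\|u\|_k^2\quad(k\ge0),\\
|\langle B(u,w),w\rangle_k|\le C\|u\|_k\|w\|_k^2,\qquad \|B(u,w)\|_k\le C\|u\|_k\|w\|_{k+1}\quad(k\ge3).
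\end{gathered}\tag{2.1}
$$
Since $H^{k+3}\subset W^{k+1,\infty}$ and $V\cdot\nabla$ is skew-symmetric, the Leibniz rule gives, for $k\ge0$,
$$
\|L_Vu\|_k\le C\|V\|_{k+3}\|u\|_{k+1},\qquad
|\langle L_Vu,w\rangle_k+\langle L_Vw,u\rangle_k|\le C\|V\|_{k+3}\|u\|_k\|w\|_k.\tag{2.2}
$$

**Definition 1.** For $\theta>0$ let $g_\theta(t)=t^{\theta-1}\mathbf 1_{t>0}/\Gamma(\theta)$ and $I^\theta\Phi(t)=\int_0^tg_\theta(t-r)\Phi(r)\,dr$. For $\theta\in(0,1)$ the Caputo derivative is $\partial_t^\theta y=I^{1-\theta}y'$. The problem $\partial_t^\eta y=\Phi$, $y(0)=y_0$, always means $y=y_0+I^\eta\Phi$.

We have $I^\theta I^{\theta'}=I^{\theta+\theta'}$. For $\theta<1$, $I^\theta$ maps bounded functions boundedly into the Hölder space $C^\theta$. We extend $y$ by $y(0)$ to negative times. If $y$ is absolutely continuous on $[0,T]$ and $C^1$ on $(0,T]$, integration by parts gives Marchaud's formula
$$
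\partial_t^\theta y(t)=c_\theta\int_{-\infty}^t\frac{y(t)-y(r)}{(t-r)^{1+\theta}}\,dr,\qquad c_\theta=\frac{\theta}{\Gamma(1-\theta)}.\tag{2.3}
$$

The fractional Gronwall inequality [12, Lemma 7.1.1] states that a bounded function $N\ge0$ with $N\le N_0+KI^\theta N$ on $[0,T]$ satisfies $N\le C(K,\theta,T)N_0$. For $\nu>0$ and continuous $\psi$, the solution of $N=N_0+I^\eta(-\nu N+\psi)$ is
$$
N(t)=N_0E_\eta(-\nu t^\eta)+\int_0^t\mathcal K(t-r)\psi(r)\,dr,\qquad 0\le\mathcal K\le g_\eta.\tag{2.4}
$$
Here $\mathcal K(t)=t^{\eta-1}E_{\eta,\eta}(-\nu t^\eta)$, and the Mittag-Leffler function $E_\eta(-\nu t^\eta)$ decreases to $0$; see [11].

For a function $y$ with values in a Hilbert space, define the memory dissipation
$$
D[y](t)=c_\eta\int_{-\infty}^t\frac{\|y(t)-y(r)\|^2}{(t-r)^{1+\eta}}\,dr .
$$
The map $y\mapsto D[y]$ is continuous from $C^\gamma$ into $C([0,T])$ when $\gamma>\eta/2$. The following identity is known; see [1, 16] for versions of it.

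**Lemma 1.** *If $\Phi$ is continuous with values in a Hilbert space and $y=y_0+I^\eta\Phi$, then*
$$
\|y\|^2+I^\eta D[y]=\|y_0\|^2+2I^\eta\langle\Phi,y\rangle .
$$

*Proof.* If $\Phi\in C^1$, then (2.3) applies to $y$ and to $\|y\|^2$. The identity
$$2\langle y(t),y(t)-y(r)\rangle=\|y(t)\|^2-\|y(r)\|^2+\|y(t)-y(r)\|^2$$
gives $2\langle\Phi,y\rangle=\partial_t^\eta\|y\|^2+D[y]$, and we apply $I^\eta$. In general, approximate $\Phi$ uniformly by $C^1$ functions. The corresponding $y$ converge in $C^\eta$. ∎

Throughout the paper $\beta$ is a fixed number with $0<\beta<\eta/2$.

**Definition 2.** For a Banach space $E$, let $\mathcal N(E)$ be the completion of $C([0,T];E)$ in the norm $\|V\|_{\mathcal N(E)}=\sup_{t\le T}\|I^\beta V(t)\|_E$. Set
$$\mathcal N^\infty=\bigcap_k\mathcal N(H^k),\qquad \mathcal Y=\bigcap_kC^{\eta-\beta}([0,T];H^k).$$

The elements of $\mathcal N(E)$ are the distributional derivatives of order $\beta$ of continuous functions vanishing at $0$. The space $C([0,T];H^\infty)$ is dense in $\mathcal N^\infty$. The operator $I^\eta=I^{\eta-\beta}I^\beta$ extends boundedly from $\mathcal N(E)$ into $C^{\eta-\beta}([0,T];E)$.

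The next lemma is Young's product, written with fractional calculus in the spirit of [17].

**Lemma 2.** *Write a bounded bilinear map between Banach spaces as a product. Let $V$ be continuous, $\widehat V=I^\beta V$, and $\psi\in C^\gamma$ with $\gamma>\beta$. Then*
$$
I^\beta(V\psi)=\widehat V\psi-c_\beta I^\beta J,\qquad J(t)=\int_0^t\frac{\widehat V(r)\,(\psi(t)-\psi(r))}{(t-r)^{1+\beta}}\,dr.\tag{2.5}
$$
*Consequently the product extends to a bounded bilinear map $\mathcal N\times C^\gamma\to\mathcal N$.*

*Proof.* For $V,\psi\in C^1$, formula (2.3) gives $\partial_t^\beta(\widehat V\psi)=V\psi+c_\beta J$, and $\widehat V\psi$ vanishes at $0$. Apply $I^\beta$. In general, approximate $V$ uniformly and $\psi$ in $C^{\gamma'}$, where $\beta<\gamma'<\gamma$. ∎

We write $\|\cdot\|_+$ for the norm of $H^{\eta/2}(0,T)$, and $\|\cdot\|_{+,k}$ in the $H^k$-valued case. Thus $\|y\|_+^2\le C\int_0^T(\|y\|^2+D[y])\,dt$. For a scalar function $q$ on $[0,T]$, extended by zero, put
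$$
\|q\|_-^2=\int_0^T\!\!\int_0^T|t-s|^{\eta-1}q(t)q(s)\,dt\,ds=C\int_{\mathbb R}|\tau|^{-\eta}|\mathcal Fq(\tau)|^2d\tau ,
$$
where $\mathcal F$ is the Fourier transform. Extension by zero is bounded on $H^{\eta/2}$ because $\eta/2<1/2$. Hence, for scalar or Hilbert-valued $\psi$,
$$
\Big\|\int_0^Tq\psi\,dt\Big\|\le C\|q\|_-\|\psi\|_+.\tag{2.6}
$$
Let $\mathcal Z^k=L^\infty(0,T;H^k)\cap H^{\eta/2}(0,T;H^k)$. Bounded subsets of $\mathcal Z^{k+1}$ are relatively compact in $L^2(0,T;H^k)$ [9, Theorem 2.1].

We now describe the noise, on a filtered probability space satisfying the usual conditions. Fix $\rho\in C_c^\infty(0,1)$ with $\rho\ge0$ and $\int\rho=1$, and let $\rho_\varepsilon=\varepsilon^{-1}\rho(\cdot/\varepsilon)$ for $0<\varepsilon\le1$. Define
$$
\xi^m_\varepsilon(t)=\int_0^t\rho_\varepsilon(t-r)\,dW^m(r),\qquad \ell_\varepsilon=g_\eta*\rho_\varepsilon,\qquad
\zeta^m_\varepsilon(t)=I^\eta\xi_\varepsilon^m(t)=\int_0^t\ell_\varepsilon(t-r)\,dW^m(r).
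$$
Put $\mathcal R_\varepsilon(t,s)=\mathbb E[\zeta^m_\varepsilon(t)\zeta^m_\varepsilon(s)]$ and $r_\varepsilon(t)=\mathcal R_\varepsilon(t,t)$. Considering $t\le2\varepsilon$ and $t>2\varepsilon$ separately, and using that $g_\eta$ decreases on $(0,\infty)$, we find
$$
0\le\ell_\varepsilon(t)\le C(t+\varepsilon)^{\eta-1},\qquad |\ell_\varepsilon(t)-g_\eta(t)|\le Ct^{\eta-1}\min\{1,\varepsilon/t\},\qquad \ell_\varepsilon\ge g_\eta\ \text{ on }[\varepsilon,\infty).\tag{2.7}
$$
If $\max\{0,\frac12-\eta\}<a<\frac12$ and $\delta=a+\eta-\frac12$, then on $(0,T]$
$$
\begin{gathered}
\ell_\varepsilon(t)\le Ct^{-\frac12-a},\qquad|\ell_\varepsilon(t)-g_\eta(t)|\le C\varepsilon^\delta t^{-\frac12-a},\\
\int_0^{t\wedge s}(t-r)^{-\frac12-a}(s-r)^{-\frac12-a}dr\le C|t-s|^{-2a}.
\end{gathered}\tag{2.8}
$$

Let $\mathcal W_i$ denote the $i$-fold Wiener integral over $L^2((0,\infty)\times\mathbb N)$. We use the bound $\mathbb E|\mathcal W_i(q)|^2\le i!\,\|q\|^2$, the product formula, and the equivalence of moments on each chaos [15, Chapter 1].

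**Lemma 3.** *Let $0<a'<\frac12$ and $a'<\theta<1$. If $Z(t)=\mathcal W_i(q_t)$ is a continuous process with $|\langle q_t,q_s\rangle|\le M^2|t-s|^{-2a'}$, then $\mathbb E\sup_{t\le T}|I^\theta Z(t)|^2\le CM^2$.*

*Proof.* Let $G(r)=|g_\theta(t-r)-g_\theta(s-r)|$ and $p=1/(1-a')$. The Hardy–Littlewood–Sobolev inequality gives
$$
\mathbb E|I^\theta Z(t)-I^\theta Z(s)|^2\le CM^2\iint \frac{G(r)G(r')}{|r-r'|^{2a'}}\,dr\,dr'\le CM^2\|G\|_{L^p(\mathbb R)}^2= CM^2|t-s|^{2(\theta-a')}.
$$
Equivalence of moments and Kolmogorov's criterion finish the proof. ∎

## 3. Existence and non-convergence results

We work under two hypotheses.

1. $z_0\in H^\infty$, and $f$ is adapted with paths in $C([0,\infty);H^\infty)$.
2. $\sum_m\|\sigma_m\|_k<\infty$ for every $k$.

Let $b=\sum_mB(\sigma_m,\sigma_m)$. The regularized form of (1.1)–(1.2) is
$$
\partial_t^\eta z_\varepsilon+Az_\varepsilon+B(z_\varepsilon,z_\varepsilon)=f+r_\varepsilon(t)\,b+\sum_m\sigma_m\xi_\varepsilon^m,\qquad z_\varepsilon(0)=z_0.\tag{3.1}
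$$
By Lemma 7 below, with $V=0$, it has a unique maximal solution $z_\varepsilon\in C([0,T_\varepsilon);H^\infty)$ for every $\eta\in(0,1)$.

If each $\sigma_m$ has the form $e\cos(n\cdot x)$ or $e\sin(n\cdot x)$ with $e\perp n$, then $b=0$. For such Fourier-diagonal noise, (3.1) is the original equation with mollified noise and nothing added.

Define
$$
X_\varepsilon=\sum_m\zeta_\varepsilon^m\sigma_m,\qquad Q^{mn}_\varepsilon=I^\eta(\zeta^m_\varepsilon\zeta^n_\varepsilon-\delta_{mn}r_\varepsilon),\qquad Y_\varepsilon=-\sum_{m,n}Q_\varepsilon^{mn}B(\sigma_m,\sigma_n).
$$
Then $\partial_t^\eta Y_\varepsilon=r_\varepsilon b-B(X_\varepsilon,X_\varepsilon)$. Hence $z_\varepsilon$ solves (3.1) if and only if $y=z_\varepsilon-X_\varepsilon-Y_\varepsilon$ solves
$$
y=z_0+I^\eta\big(-Ay-B(y,y)-L_Vy+F\big)\tag{3.2}
$$
with the data
$$
V_\varepsilon=X_\varepsilon+Y_\varepsilon,\qquad F_\varepsilon=f-AV_\varepsilon-L_{X_\varepsilon}Y_\varepsilon-B(Y_\varepsilon,Y_\varepsilon).
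$$
Since $\eta-\beta>\beta$, Lemma 2 gives (3.2) a meaning for all $V,F\in\mathcal N^\infty$ and $y\in\mathcal Y$.

When $\eta>1/3$ we take $\beta>\max\{0,\frac12-\eta\}$, which is compatible with $\beta<\eta/2$.

**Lemma 4.** *Let $\eta>1/3$. On every interval $[0,T]$, and in probability, $Y_\varepsilon\to Y$ in $C([0,T];H^\infty)$ and $(X_\varepsilon,V_\varepsilon,F_\varepsilon)\to(X,V,F)$ in $(\mathcal N^\infty)^3$. The limits do not depend on $\rho$.*

*Proof.* Choose $a$ with $\max\{0,\frac12-\eta\}<a<\min\{\beta,\frac14\}$, so that $2a<\eta$. By hypothesis 2, it is enough to prove that
$$I^\beta\zeta^m_\varepsilon,\qquad Q_\varepsilon^{mn},\qquad I^\beta(\zeta^j_\varepsilon Q^{mn}_\varepsilon)$$
converge in $L^2(\Omega;C([0,T]))$, uniformly in the indices. We first bound them.

Write $\zeta_\varepsilon^m(t)=\mathcal W_1(\ell_t^m)$. By (2.8), $\mathcal R_\varepsilon(t,s)\le C|t-s|^{-2a}$. So Lemma 3 with $(a',\theta)=(a,\beta)$ bounds the first process.

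Next, $\zeta^m_\varepsilon\zeta^n_\varepsilon-\delta_{mn}r_\varepsilon=\mathcal W_2(\ell^m_t\otimes\ell^n_t)$, so Lemma 3 with $(a',\theta)=(2a,\eta)$ bounds the second. The same computation shows that $Q_\varepsilon^{mn}(t)=\mathcal W_2(q_t)$, where
$$q_t=\int_0^tg_\eta(t-r)\,\ell^m_r\otimes\ell^n_r\,dr,\qquad\|q_t\|\le C.$$

For the third process, the product formula gives
$$
\zeta^j_\varepsilon Q^{mn}_\varepsilon=\mathcal W_3(\ell^j_t\otimes q_t)+\delta_{jm}\mathcal W_1(e^n_t)+\delta_{jn}\mathcal W_1(e_t^m),\qquad e^n_t=\int_0^tg_\eta(t-r)\mathcal R_\varepsilon(t,r)\,\ell^n_r\,dr.
$$
We have $|\langle\ell^j_t\otimes q_t,\ell^j_s\otimes q_s\rangle|\le C|t-s|^{-2a}$. Since $2a<\eta$, we also have, for $s<t$,
$$
|e^n_t(s)|\le C\int_s^t(t-r)^{\eta-1-2a}(r-s)^{-\frac12-a}dr\le C(t-s)^{-\frac12-a}.
$$
Thus Lemma 3 with $(a',\theta)=(a,\beta)$ applies to all three terms.

Each kernel above is multilinear in $\ell_\varepsilon$, and we used only the bound $|\ell_\varepsilon(t)|\le Ct^{-1/2-a}$. To compare two parameters $\varepsilon,\varepsilon'$, possibly with different mollifiers, change one factor at a time. By (2.8), each estimate gains a factor $\max\{\varepsilon,\varepsilon'\}^\delta$. This proves convergence and independence of $\rho$. ∎

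**Definition 3.** Let $\eta>1/3$. A renormalized solution of (1.1)–(1.2) on $[0,\tau)$ is $z=X+Y+y$, where, for every $T<\tau$, the function $y$ belongs to $\mathcal Y$ and solves (3.2) with the limits $V,F$ of Lemma 4.

**Theorem 1.** *Let $1/3<\eta<1$ and assume hypotheses 1 and 2.*

*(i) There is a unique maximal renormalized solution $z$. Its lifetime $T_*$ is an almost surely positive stopping time. The process $z-X$ is adapted, continuous in $H^\infty$, and starts at $z_0$. Neither $z$ nor $T_*$ depends on $\rho$.*

*(ii) For all $T$ and $k$, on the event $\{T<T_*\}$,*
$$
\sup_{t\le T}\|(z_\varepsilon-X_\varepsilon)(t)-(z-X)(t)\|_k\longrightarrow0\quad\text{in probability},
$$
*where the supremum is read as $\infty$ if $T_\varepsilon\le T$. In particular $z_\varepsilon\to z$ there as distributions.*

*(iii) If $d=2$, $\nu>0$ and $\alpha>1$, then $T_*=\infty$ almost surely.*

The proof rests on three deterministic lemmas, which hold for every $\eta\in(0,1)$. The first is the main estimate. It absorbs the rough terms into $D[y]$ without losing a spatial derivative of $y$.

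**Lemma 5.** *Let $V,F\in\mathcal N^\infty$ and $\Phi\in C([0,T];H^\infty)$. Suppose that $y\in\mathcal Y$ satisfies $y=y_0+I^\eta(\Phi-L_Vy+F)$. Then, for $k\ge0$, the function $N=\|y\|_k^2$ obeys*
$$
N\le N(0)+2I^\eta\langle\Phi,y\rangle_k+C\|F\|^2_{\mathcal N(H^k)}+C\big(1+\|V\|^2_{\mathcal N(H^{k+3})}\big)I^{\eta-\beta}N.
$$

*Proof.* Take continuous $V_n\to V$ and $F_n\to F$ in $\mathcal N^\infty$, and put $y_n=y_0+I^\eta(\Phi-L_{V_n}y+F_n)$. By Lemma 2, $y_n\to y$ in $\mathcal Y$, and $I^\eta\langle F_n-L_{V_n}y,\,y_n-y\rangle_k\to0$ uniformly. Applying Lemma 1 to $y_n$ in $H^k$ and writing $D=D[y]$, we get
$$
N+I^\eta D=N(0)+2I^\eta\langle\Phi,y\rangle_k+2\lim_nI^\eta\langle F_n-L_{V_n}y,y\rangle_k.\tag{3.3}
$$

Let $\psi(t)$ be the linear functional $U\mapsto\langle L_Uy(t),y(t)\rangle_k$ on $H^{k+3}$. The second estimate in (2.2), applied to $y(t)-y(r)$ and $y(t)+y(r)$, gives
$$
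\|\psi(t)\|\le CN(t),\qquad\|\psi(t)-\psi(r)\|\le C\|y(t)-y(r)\|_k\big(\|y(t)\|_k+\|y(r)\|_k\big).\tag{3.4}
$$
Put $M=\|V_n\|_{\mathcal N(H^{k+3})}$. Applying $I^{\eta-\beta}$ to (2.5) yields
$$
|I^\eta\langle L_{V_n}y,y\rangle_k|\le CM\,I^{\eta-\beta}N+CI^\eta|J|.
$$
Split $(t-r)^{-1-\beta}=(t-r)^{-(1+\eta)/2}(t-r)^{(\eta-2\beta-1)/2}$. Since $\eta-2\beta>0$, (3.4) and the Cauchy–Schwarz inequality give
$$
|J|\le CM\,D^{1/2}\big(N+I^{\eta-2\beta}N\big)^{1/2}.
$$
On $(0,T]$ we have $g_\theta\le Cg_{\eta-\beta}$ for $\theta\ge\eta-\beta$. Young's inequality therefore gives
$$
|I^\eta\langle L_{V_n}y,y\rangle_k|\le\tfrac14I^\eta D+C(1+M^2)I^{\eta-\beta}N.
$$

The same argument with $\psi=y$ and $M'=\|F_n\|_{\mathcal N(H^k)}$ gives
$$
|I^\eta\langle F_n,y\rangle_k|\le CM'\big(I^{\eta-\beta}N^{1/2}+I^\eta D^{1/2}\big)\le\tfrac14I^\eta D+CM'^2+CI^{\eta-\beta}N.
$$
Insert both bounds into (3.3). ∎

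Fix a smooth $\chi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,1]$ and $0$ on $[2,\infty)$. Put $\chi_R(y)=\chi(\|y\|_3/R)$.

**Lemma 6.** *For $R>0$, $z_0\in H^\infty$ and $V,F\in\mathcal N^\infty$, the equation*
$$
y=z_0+I^\eta\big(-Ay-\chi_R(y)B(y,y)-L_Vy+F\big)\tag{3.5}
$$
*has exactly one solution $y^R\in\mathcal Y$. The map $(V,F)\mapsto y^R$ is continuous into $C([0,T];H^\infty)$. The same holds with $A-\mu\Delta$, $\mu\ge0$, in place of $A$.*

*Proof.* Below, $K$ denotes constants that are uniform for $(V,F)$ in bounded sets.

*Bounds.* Let $y\in\mathcal Y$ be a solution. By (2.1), $\Phi=-Ay-\chi_R(y)B(y,y)$ satisfies $\langle\Phi,y\rangle_k\le CR\|y\|_k^2$. Lemma 5 and Gronwall's inequality give $\sup_t\|y\|_k\le K$ for every $k$.

Put $\gamma=\eta/2$ and $\vartheta=\gamma/(\eta-\beta)<1$. For $k'$ large, $\|u\|_{k+1}\le C\|u\|_k^\vartheta\|u\|_{k'}^{1-\vartheta}$. The equation and Lemma 2 then give
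$$
\|y\|_{C^{\eta-\beta}H^k}\le K+K\|y\|_{C^\gamma H^{k+1}}\le K+K\|y\|^\vartheta_{C^{\eta-\beta}H^k}.
$$
So $\|y\|_{C^{\eta-\beta}H^k}\le K$ for every $k$.

*Stability.* Let $y'$ be a solution with data $(V',F')$, and put $w=y-y'$. Then $w=I^\eta(\widetilde\Phi-L_Vw+\widetilde F)$, where
$$
\widetilde F=F-F'-L_{V-V'}y',\qquad
\widetilde\Phi=-Aw-\chi_R(y)\big[B(y,w)+B(w,y')\big]-\big[\chi_R(y)-\chi_R(y')\big]B(y',y').
$$
For $k\ge3$, (2.1) gives $\langle\widetilde\Phi,w\rangle_k\le K\|w\|_k^2$. By Lemmas 2 and 5 and Gronwall's inequality,
$$
\sup_{t\le T}\|w\|_k\le K\big(\|V-V'\|_{\mathcal N(H^{k+3})}+\|F-F'\|_{\mathcal N(H^k)}\big).\tag{3.6}
$$
This proves uniqueness and continuity.

*Existence.* Suppose first that $V$ and $F$ are continuous in time. The Fourier–Galerkin truncations of (3.5) are finite-dimensional Volterra equations with globally Lipschitz right-hand sides, so they are solvable on $[0,T]$. Lemma 1, (2.1), (2.2) and Gronwall's inequality bound their solutions in every $C([0,T];H^k)$, hence in every $C^\eta([0,T];H^k)$. The Arzelà–Ascoli theorem yields a solution.

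For general data, approximate by continuous data. The solutions are bounded in $\mathcal Y$ and uniformly Cauchy by (3.6). They therefore converge in every $C^\gamma H^k$ to an element of $\mathcal Y$. Since $\gamma>\beta$, Lemma 2 lets us pass to the limit in (3.5). ∎

**Lemma 7.** *Let $z_0\in H^\infty$, and let $V,F$ belong to $\mathcal N^\infty$ on every $[0,T]$. Then (3.2) has a unique maximal solution $y$, with lifetime $T_*>0$, and the following hold.*

*(a) If $T_*<\infty$, then $\sup_{t<T_*}\|y\|_3=\infty$.*

*(b) If $T<T_*$ and $(V_n,F_n)\to(V,F)$ in $\mathcal N^\infty$ on $[0,T]$, then the corresponding solutions eventually exist beyond $T$ and converge to $y$ in $C([0,T];H^\infty)$.*

*(c) If $d=2$, $\nu>0$ and $\alpha>1$, then $T_*=\infty$.*

*Proof.* For $R>\|z_0\|_3$ let $T_R=\inf\{t:\|y^R(t)\|_3\ge R\}$, which is positive. By uniqueness, $y^{R'}=y^R$ on $[0,T_R)$ when $R'>R$. This defines $y$ up to $T_*=\lim_RT_R$ and proves (a). Any solution of (3.2) on a compact interval solves (3.5) for large $R$, which gives uniqueness and maximality. For (b), take $R>1+\sup_{t\le T}\|y\|_3$ and apply Lemma 6.

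For (c), recall that $\langle B(y,y),y\rangle_1=0$ on $\mathbb T^2$. Lemma 5 gives $\sup_{t\le T}\|y^R\|_1\le K_1$, with $K_1$ independent of $R$. We next use the Leibniz rule, the Gagliardo–Nirenberg inequality $\|\nabla^2y\|_{L^{8/3}}^2\le C\|\nabla y\|_{L^2}\|\nabla^3y\|_{L^4}$, and the embedding $H^{1/2}\subset L^4$. They give
$$
|\langle B(y,y),y\rangle_3|\le C\|y\|_1\|y\|^2_{W^{3,4}}\le C\|y\|_1\|y\|^2_{7/2}.
$$
Since $\alpha/2>1/2$, for $y=y^R$ the right-hand side is at most $\langle Ay,y\rangle_3+C(K_1)\|y\|_3^2$. Lemma 5 with $k=3$ now bounds $\sup_{t\le T}\|y^R\|_3$ independently of $R$. Hence $T_*>T$ for every $T$. ∎

**Proof of Theorem 1.** Apply Lemma 7 pathwise to the limits in Lemma 4. This gives the unique maximal renormalized solution and proves (iii).

By Lemma 6, $y^R|_{[0,t]}$ is a continuous function of the adapted processes $I^\beta V$ and $I^\beta F$ restricted to $[0,t]$. So $y^R$ is adapted, and $T_R$ and $T_*$ are stopping times. Since $z-X=Y+y$ and $Y(0)=0$, part (i) follows.

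Every sequence $\varepsilon\to0$ has a subsequence along which the convergence in Lemma 4 is almost sure. Along it, Lemma 7(b) gives $z_\varepsilon-X_\varepsilon\to Y+y$ in $C([0,T];H^\infty)$ almost surely on $\{T<T_*\}$. This proves (ii). ∎

**Remark 1.** For $\eta>1/2$ the function $r_\varepsilon$ has a finite limit, and the counterterm can be absorbed into $f$. For $1/3<\eta\le1/2$ we have $r_\varepsilon(t)\to\infty$ for every $t>0$, and $z$ is defined as a distribution in time. Parts (i) and (ii) include the inviscid case $\nu=0$.

We turn to $\eta\le1/3$. Write $L_m=L_{\sigma_m}$ and define the second-order operator
$$\mathcal A=\sum_mL_m^2 .$$

**Theorem 2.** *Let $0<\eta\le1/3$ and assume hypothesis 2. Let $z_0,z_0'\in H^\infty$ satisfy $\mathcal A(z_0-z_0')\ne0$, and let $\varepsilon$ run through any sequence tending to $0$. In (3.1), replace $f+r_\varepsilon b$ by arbitrary random forces $f_\varepsilon$ with paths in $C([0,\infty);H^\infty)$. Let $z_\varepsilon,z'_\varepsilon$ be the solutions with the same force $f_\varepsilon$ and the data $z_0,z_0'$.*

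*Then, almost surely, there is no $T>0$ such that $z_\varepsilon-X_\varepsilon$ and $z'_\varepsilon-X_\varepsilon$ both eventually exist on $[0,T]$ and converge in $C([0,T];H^\infty)$. If some $\sigma_m$ is nonzero, the kernel of $\mathcal A$ is a proper closed subspace of $H^\infty$.*

We first isolate the divergent quantity. For $\eta\le1/3$ set
$$
\overline{\mathcal R}_\varepsilon(s)=\int_0^\infty\ell_\varepsilon(r)\ell_\varepsilon(r+s)\,dr,\qquad\lambda_\varepsilon=\int_0^1g_\eta(s)\overline{\mathcal R}_\varepsilon(s)\,ds,\qquad v_\varepsilon=1+\int_0^1s^{2\eta-1}(s+\varepsilon)^{2\eta-1}ds.
$$
By (2.7), $\overline{\mathcal R}_\varepsilon(s)\asymp(s+\varepsilon)^{2\eta-1}$. Hence, as $\varepsilon\to0$,
$$
\lambda_\varepsilon\asymp\varepsilon^{3\eta-1}\quad(\eta<1/3),\qquad\lambda_\varepsilon\asymp\log(1/\varepsilon)\quad(\eta=1/3).
$$
For each $s_0\in(0,1)$ we have $v_\varepsilon\le Cs_0^\eta\lambda_\varepsilon+C(s_0)$. Therefore $v_\varepsilon=o(\lambda_\varepsilon)$.

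Fix $\varphi\in C_c^\infty(0,T)$. For a continuous scalar function $q$, put
$$G[q](t)=\int_t^Tg_\eta(s-t)\varphi(s)q(s)\,ds.$$
If $y=y_0+I^\eta\Psi$ with $\Psi$ continuous, then integration by parts and Fubini's theorem give
$$
\int_0^T\varphi\Psi\,dt=-\int_0^T\varphi'\,I^{1-\eta}(y-y_0)\,dt,\tag{3.7}
$$
$$
\int_0^T\varphi q\,(y-y_0)\,dt=\int_0^TG[q]\,\Psi\,dt.\tag{3.8}
$$

**Lemma 8.** *Let $\eta\le1/3$ and $G^m_\varepsilon=G[\zeta^m_\varepsilon]$.*

*(a) We have $\mathbb E\|\zeta^m_\varepsilon\|_-^2\le C\lambda_\varepsilon$, $\ \mathbb E\big|\int\varphi\zeta_\varepsilon^m\,dt\big|^2\le C$ and $\sup_t\mathbb E\,G^m_\varepsilon(t)^2\le Cv_\varepsilon$.*

*(b) The functions $\lambda_\varepsilon^{-1}\mathbb E[G^m_\varepsilon\zeta^m_\varepsilon]$ are uniformly bounded and converge to $\varphi$ pointwise on $(0,T)$.*

*(c) Every continuous process $G$ in the first chaos satisfies*
$$\mathbb E\big\|G\zeta^n_\varepsilon-\mathbb E[G\zeta^n_\varepsilon]\big\|_-^2\le C\lambda_\varepsilon\sup_t\mathbb E\,G(t)^2.$$

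*(d) If random functions $\psi_\varepsilon$ are bounded in $\mathcal Z^k$ by a deterministic constant, then*
$$\mathbb E\Big\|\int_0^T\big(\lambda_\varepsilon^{-1}G^m_\varepsilon\zeta^n_\varepsilon-\delta_{mn}\varphi\big)\psi_\varepsilon\,dt\Big\|_k\to0.$$

*Proof.* Part (a) follows from $0\le\mathcal R_\varepsilon(t,s)\le\overline{\mathcal R}_\varepsilon(|t-s|)$. For the last bound we also use $\int_0^\infty g_\eta(r)g_\eta(r+s)\,dr=Cs^{2\eta-1}$.

For (b), note that
$$
\mathbb E[G^m_\varepsilon\zeta^m_\varepsilon](t)=\int_0^{T-t}g_\eta(s)\mathcal R_\varepsilon(t+s,t)\varphi(t+s)\,ds,\qquad0\le\overline{\mathcal R}_\varepsilon(s)-\mathcal R_\varepsilon(t+s,t)\le Ct^{2\eta-1}.
$$
The integral is bounded by $C\lambda_\varepsilon$. Since $\lambda_\varepsilon\to\infty$, the measures $\lambda_\varepsilon^{-1}g_\eta\overline{\mathcal R}_\varepsilon\,ds$ on $[0,T]$ converge to the unit mass at $0$. This proves (b).

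For (c), write $G(t)=\mathcal W_1(q_t)$. The centred product is $\mathcal W_2(q_t\otimes\ell_t^n)$. Apply the bound $\mathbb E|\mathcal W_2(\cdot)|^2\le2\|\cdot\|^2$ to its Fourier transform at each frequency. This bounds the left-hand side of (c) by
$$2\iint|t-s|^{\eta-1}\mathcal R_\varepsilon(t,s)\,\mathbb E[G(t)G(s)]\,dt\,ds\le C\lambda_\varepsilon\sup_t\mathbb E\,G(t)^2.$$

For (d), split $G^m_\varepsilon\zeta_\varepsilon^n$ into its mean and its centred part. The mean vanishes if $m\ne n$, and is handled by (b) and dominated convergence if $m=n$. By (2.6), (a) and (c), the centred part contributes at most $C(v_\varepsilon/\lambda_\varepsilon)^{1/2}$. ∎

**Proof of Theorem 2.** Fix a rational $T>0$, and let $\mathcal E$ be the set on which $u_\varepsilon=z_\varepsilon-X_\varepsilon$ and $u'_\varepsilon=z'_\varepsilon-X_\varepsilon$ both converge in $C([0,T];H^\infty)$. It suffices to show that $\mathcal E$ is null.

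Put $w_\varepsilon=z_\varepsilon-z_\varepsilon'$ and $w_0=z_0-z_0'$. The forces cancel, and
$$
w_\varepsilon=w_0+I^\eta\Big(\Phi_\varepsilon-\sum_n\zeta^n_\varepsilon L_nw_\varepsilon\Big),\qquad\Phi_\varepsilon=-Aw_\varepsilon-B(u_\varepsilon,u_\varepsilon)+B(u'_\varepsilon,u'_\varepsilon).\tag{3.9}
$$
On $\mathcal E$, the $\Phi_\varepsilon$ are bounded and $w_\varepsilon\to w$ in $C([0,T];H^\infty)$, with $w(0)=w_0$.

*Case 1: $\eta\le1/4$.* Set
$$
U_\varepsilon=\varepsilon^{\frac12-2\eta}\sum_n(I^\eta\zeta^n_\varepsilon)(\varepsilon)\,L_nw_0,\qquad M_\varepsilon=\varepsilon^{\frac12-2\eta}\sum_n\|\sigma_n\|_3\,(I^\eta|\zeta^n_\varepsilon|)(\varepsilon).
$$
By Brownian scaling, the law of $(U_\varepsilon,M_\varepsilon)$ does not depend on $\varepsilon$. Some $L_nw_0$ is nonzero, so the Gaussian vector $U_\varepsilon$ is almost surely nonzero.

Evaluate (3.9) at $t=\varepsilon$ and use $\varepsilon^{1/2-2\eta}\le1$. On $\mathcal E$ this gives
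$$
\frac{\|U_\varepsilon\|_0}{1+M_\varepsilon}\le C\sup_{t\le\varepsilon}\|w_\varepsilon(t)-w_0\|_1+C\varepsilon^\eta\sup_{t\le T}\|\Phi_\varepsilon\|_0\longrightarrow0.
$$
Identically distributed, strictly positive random variables can tend to zero only on a null set. So $\mathcal E$ is null.

*Case 2: $1/4<\eta\le1/3$.* Let $K$ denote random constants that are finite on $\mathcal E$ and independent of $\varepsilon$ and of the parameter $h$ below. Put $S_\varepsilon=\sum_n\|\sigma_n\|_5\|\zeta^n_\varepsilon\|_-$, so that $\mathbb ES_\varepsilon^2\le C\lambda_\varepsilon$.

Apply Lemma 1 in $H^2$ to (3.9), apply $I^{1-\eta}$, and evaluate at $T$. With (2.6) and (3.4), we get on $\mathcal E$
$$
\int_0^TD[w_\varepsilon]\,dt\le K+2\sum_n\Big|\int_0^T\zeta_\varepsilon^n\langle L_nw_\varepsilon,w_\varepsilon\rangle_2\,dt\Big|\le K+KS_\varepsilon\|w_\varepsilon\|_{+,2}.
$$
Therefore
$$\|w_\varepsilon\|_{+,2}\le K(1+S_\varepsilon).\tag{3.10}$$

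For $\varepsilon\le h\le1$ let $q^m=\zeta^m_\varepsilon-\zeta^m_h$ and $G^m=G[q^m]$. Since $\eta>1/4$, we may take $a\in(\frac12-\eta,\eta)$ in (2.8). Then $|\mathbb E[q^m(t)q^m(s)]|\le Ch^{2\delta}|t-s|^{-2a}$, and so
$$\sup_t\mathbb E\,G^m(t)^2\le Ch^{2\delta}.\tag{3.11}$$
Use (3.8) with $q=q^m$, apply $L_m$, and sum over $m$:
$$
\sum_{m,n}\int_0^T G^m\zeta^n_\varepsilon\,L_mL_nw_\varepsilon\,dt=\sum_m\int_0^T G^mL_m\Phi_\varepsilon\,dt-\sum_m\int_0^T\varphi q^mL_m(w_\varepsilon-w_0)\,dt.\tag{3.12}
$$

By (3.7) and (3.9), $\big\|\sum_m\int\varphi\zeta^m_\varepsilon L_mw_\varepsilon\,dt\big\|_0\le K$. So the right-hand side of (3.12) has $H^0$ norm at most $KZ$, where
$$
Z=1+\sum_m\|\sigma_m\|_3\Big(\|G^m\|_{L^1}+\|\zeta^m_h\|_{L^1}+\Big|\int\varphi\zeta^m_\varepsilon\,dt\Big|\Big),\qquad\mathbb EZ\le C(h).
$$

On the left-hand side, split each $G^m\zeta^n_\varepsilon$ into its mean and its centred part. By (2.6) and (3.10), the centred parts contribute at most $KZ'$, where
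$$
Z'=(1+S_\varepsilon)\sum_{m,n}\|\sigma_m\|_4\|\sigma_n\|_4\,\big\|G^m\zeta^n_\varepsilon-\mathbb E[G^m\zeta^n_\varepsilon]\big\|_- .
$$
Lemma 8(c) and (3.11) give $\mathbb EZ'\le C\lambda_\varepsilon h^\delta$.

The means contribute $\int\mathbb E[G^1\zeta^1_\varepsilon]\,\mathcal Aw_\varepsilon\,dt$. Since $\ell_h$ is bounded and $\int_0^T\ell_\varepsilon\le C$, we have $|\mathbb E[G^1_h\zeta^1_\varepsilon]|\le C(h)$. Lemma 8(b) then shows that $\lambda_\varepsilon^{-1}\mathbb E[G^1\zeta^1_\varepsilon]\to\varphi$ boundedly, for fixed $h$.

Divide (3.12) by $\lambda_\varepsilon$ and let $\varepsilon\to0$. On $\mathcal E$ we obtain
$$
\Big\|\int_0^T\varphi\,\mathcal Aw\,dt\Big\|_0\le K\Theta_h,\qquad\Theta_h=\liminf_{\varepsilon\to0}\frac{Z+Z'}{\lambda_\varepsilon}.
$$
By Fatou's lemma $\mathbb E\Theta_h\le Ch^\delta$, so $\Theta_{2^{-j}}\to0$ almost surely. Taking $\varphi$ in a countable dense set, we find that $\mathcal Aw\equiv0$ almost surely on $\mathcal E$. Since $w$ is continuous and $\mathcal Aw_0\neq0$, the set $\mathcal E$ is null.

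*The kernel of $\mathcal A$.* It is closed by continuity. Choose a coordinate vector $n$ with $\sigma_m\cdot n\not\equiv0$ for some $m$, and a unit vector $e\perp n$. For $u_j=e\cos(jn\cdot x)$ the projection $P$ affects only lower-order terms, because $e\perp n$. Thus
$$\mathcal Au_j=-j^2\sum_m(\sigma_m\cdot n)^2u_j+O(j)\quad\text{in }L^2,$$
which is nonzero for large $j$. ∎

**Remark 2.** Convergence in probability implies almost sure convergence along a subsequence. So, for every nonzero noise satisfying hypothesis 2, convergence of $z_\varepsilon-X_\varepsilon$ as in Theorem 1(ii) holds for all smooth data if and only if $\eta>1/3$. Theorem 2 does not exclude limits in weaker topologies. The next theorem and Section 4 describe such limits for two kinds of noise.

**Theorem 3.** *Let $0<\eta\le1/3$ and $f=0$, and let $z_0\in H^\infty$ have mean zero. For $m\le d$ let $\sigma_m$ be $\kappa_\varepsilon>0$ times the $m$-th coordinate vector, and let the other $\sigma_m$ vanish. Assume that $\mu_\varepsilon=\kappa_\varepsilon^2\lambda_\varepsilon\to\mu\in[0,\infty]$. If $\mu<\infty$, let $u$ be the maximal smooth solution, with lifetime $T^\mu$, of*
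$$
\partial_t^\eta u+Au-\mu\Delta u+B(u,u)=0,\qquad u(0)=z_0.
$$
*If $\mu=\infty$, let $u=0$ and $T^\mu=\infty$.*

*(i) For every $T<T^\mu$ we have $\mathbb P(T_\varepsilon>T)\to1$, and $z_\varepsilon-X_\varepsilon\to u$ in probability in $L^2(0,T;H^k)$ for every $k$.*

*(ii) If $\mu=\infty$ and $\nu>0$, then $\mathbb P(T_\varepsilon=\infty)\to1$.*

*Proof.* Here $b=0$, $Y_\varepsilon=0$, $F_\varepsilon=0$ and $L_m=\kappa_\varepsilon\partial_m$. Fix $C_3>0$ with $2|\langle B(y,y),y\rangle_3|\le C_3\|y\|_3^3$, and choose $R$ so that
$$
R>\sup_{t\le T}\|u\|_3,\qquad R^2>1+\|z_0\|_3^2+C_3\sup_{t\le T}I^\eta\|u\|^3_3.
$$
Let $y_\varepsilon$ solve (3.5) with $V=X_\varepsilon$ and $F=0$. It has mean zero. Since $\langle\partial_my,y\rangle_k=0$, Lemma 1 and Gronwall's inequality bound $y_\varepsilon$ in every $\mathcal Z^k$ by a deterministic constant. Hence $\Phi_\varepsilon=-Ay_\varepsilon-\chi_R(y_\varepsilon)B(y_\varepsilon,y_\varepsilon)$ is bounded in every $L^\infty(0,T;H^k)$.

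By (3.8),
$$
\int\varphi\zeta^m_\varepsilon\partial_my_\varepsilon\,dt=\Big(\int\varphi\zeta^m_\varepsilon\,dt\Big)\partial_mz_0+\int G^m_\varepsilon\partial_m\Phi_\varepsilon\,dt-\kappa_\varepsilon\sum_n\int G^m_\varepsilon\zeta^n_\varepsilon\,\partial_m\partial_ny_\varepsilon\,dt.
$$
Insert this into (3.7) and use Lemma 8(a) and (d). We obtain
$$
-\int\varphi'I^{1-\eta}(y_\varepsilon-z_0)\,dt=\int\varphi\,(\Phi_\varepsilon+\mu_\varepsilon\Delta y_\varepsilon)\,dt+e_\varepsilon,\qquad\mathbb E\|e_\varepsilon\|_0=o\big(\mu_\varepsilon^{1/2}+\mu_\varepsilon\big).\tag{3.13}
$$

Every sequence $\varepsilon\to0$ has a subsequence along which $e_\varepsilon/(1+\mu_\varepsilon)\to0$ almost surely, for all $\varphi$ in a countable dense set. For each such outcome, $(y_\varepsilon)$ is relatively compact in every $L^2(0,T;H^k)$. Let $\bar y$ be a limit point.

If $\mu=\infty$, then (3.13) gives $\Delta\bar y=0$, so $\bar y=0$. If $\mu<\infty$, it gives
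$$\tfrac{d}{dt}I^{1-\eta}(\bar y-z_0)=-(A-\mu\Delta)\bar y-\chi_R(\bar y)B(\bar y,\bar y)$$
in distributions. Since $\bar y$ is bounded, $I^{1-\eta}(\bar y-z_0)$ is continuous and vanishes at $0$. Hence $\bar y$ solves (3.5) with $A-\mu\Delta$ and $V=F=0$, and Lemma 6 gives $\bar y=u$.

Thus $y_\varepsilon\to u$ in probability in $L^2(0,T;H^k)$, and by boundedness in $L^p(0,T;H^k)$ for all $p<\infty$. By Hölder's inequality, $I^\eta\|y_\varepsilon\|_3^3\to I^\eta\|u\|_3^3$ uniformly on $[0,T]$, in probability. Lemma 1 gives
$$\|y_\varepsilon\|_3^2\le\|z_0\|_3^2+C_3I^\eta\|y_\varepsilon\|^3_3.$$
So $\sup_{t\le T}\|y_\varepsilon\|_3<R$ with probability tending to one. On this event $T_\varepsilon>T$ and $z_\varepsilon-X_\varepsilon=y_\varepsilon$ on $[0,T]$. This proves (i).

For (ii), let $N=\|z_\varepsilon-X_\varepsilon\|_3^2$. For fields of mean zero, $\langle Ay,y\rangle_3\ge\nu\|y\|_3^2$. By Lemma 1, $N$ therefore has the form (2.4) with a continuous $\psi\le C_3N^{3/2}-\nu N$. In particular, $\psi\le0$ whenever $N\le N_*:=(\nu/C_3)^2$.

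Choose $T$ with $N(0)E_\eta(-\nu T^\eta)\le N_*/4$. By the proof of (i), with probability tending to one we have $T_\varepsilon>T$ and $C_3(I^\eta N^{3/2})(T)\le N_*/4$. On this event, (2.4) and the monotonicity of $g_\eta$ give
$$
N(t)\le\frac{N_*}2+\int_T^t\mathcal K(t-r)\psi(r)\,dr,\qquad T\le t<T_\varepsilon .
$$
By continuity $N$ never reaches $N_*$ after time $T$. Lemma 7(a) gives $T_\varepsilon=\infty$. ∎

**Remark 3.** At fixed intensity $\kappa_\varepsilon=\kappa$ we have $\mu=\infty$, so the limit forgets the initial datum at once. The cut-off argument follows the treatment of transport noise by Flandoli and Luo [10] and by Flandoli, Galeati and Luo [8]. Here the noise is additive and constant in space. For $\eta=1$ such a noise is removed by a Galilean change of variables, so the eddy viscosity in Theorem 3 is an effect of memory.

## 4. Example

We show that the transition at $\eta=1/3$ is already visible when a single mean-zero mode is forced. Let $d=2$, $\nu>0$ and $\alpha\in(1,2]$, and consider the randomly forced Kolmogorov flow
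$$
\partial_t^\eta z+Az+B(z,z)=\sigma\,\frac{dW}{dt},\qquad\sigma=(\sin x_2,0),\qquad z(0)=z_0.
$$
Assume that $z_0\in H^\infty$ has mean zero and is $\pi$-periodic in $x_1$, for instance $z_0=(0,\sin2x_1)$. Here $b=0$. By Lemma 7(c) the regularized solutions are global for every $\eta$. They have mean zero and, by uniqueness, remain $\pi$-periodic in $x_1$.

### 4.1. Orders above 1/3

Since $\partial_1X_\varepsilon=0$, Theorem 1 shows that $\partial_1z_\varepsilon$ converges in probability in $C([0,T];H^\infty)$ for every $T$. The limit starts at $\partial_1z_0$, so the dependence on $x_1$ survives as $\varepsilon\to0$.

### 4.2. Orders at most 1/3

We claim that *$z_\varepsilon$ minus its average in $x_1$ tends to zero in probability in $L^2(0,T;H^0)$.*

Let $\Pi$ be the orthogonal projection onto the span of $\sigma$ and $(\cos x_2,0)$. Put $s=\Pi z_\varepsilon$ and $u=z_\varepsilon-s$. By the symmetry, $u$ contains only frequencies $|n|\ge2$. On such fields,
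$$[u,v]=\langle\nabla u,\nabla v\rangle_{L^2}-\langle u,v\rangle_{L^2}$$
is an inner product equivalent to that of $H^1$. This is the form used by Marchioro [14].

Since $(\Delta+1)s=0$, the energy and enstrophy cancellations give $[B(z_\varepsilon,z_\varepsilon),u]=[B(z_\varepsilon,z_\varepsilon),z_\varepsilon]=0$. Moreover $(1-\Pi)\sigma=0$ and $[Au,u]\ge0$. Lemma 1 therefore bounds $u$ in $\mathcal Z^1$ by a deterministic constant.

We have $B(s,s)=0$. The $x_1$-average of $L_su$ vanishes, because that of $u_2$ does. Hence $\Pi B(z_\varepsilon,z_\varepsilon)=\Pi B(u,u)$, which is bounded. The field $w=s-\zeta_\varepsilon\sigma$ solves
$$w=\Pi z_0+I^\eta\big(-\nu w-\nu\zeta_\varepsilon\sigma-\Pi B(u,u)\big).$$
By (2.4) and the computation in Lemma 8(a), $\sup_t\mathbb E\|w(t)\|_0^2\le Cv_\varepsilon$. Consequently
$$
u=u(0)+I^\eta(\Phi-\zeta_\varepsilon L_\sigma u),\qquad\Phi=-Au-(1-\Pi)B(u,u)-L_wu,\qquad\sup_t\mathbb E\|\Phi(t)\|^2_{-1}\le Cv_\varepsilon .
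$$

By (3.8),
$$
\int G_\varepsilon\zeta_\varepsilon L_\sigma^2u\,dt=\int G_\varepsilon L_\sigma\Phi\,dt-\int\varphi\zeta_\varepsilon L_\sigma(u-u(0))\,dt.
$$
By (3.7) and Lemma 8(a), the expected $H^{-2}$ norm of the right-hand side is at most $Cv_\varepsilon=o(\lambda_\varepsilon)$. Lemma 8(d) now gives $\int\varphi L_\sigma^2u\,dt\to0$ in probability. Pass to subsequences as in the proof of Theorem 3. Then every limit point $\bar u$ of $u$ in $L^2(0,T;H^0)$ satisfies $\bar u(t)\in H^1$ and $L_\sigma^2\bar u(t)=0$ for almost every $t$.

In terms of the vorticity, $L_\sigma$ acts by $\omega\mapsto\sin x_2\,\partial_1(1+\Delta^{-1})\omega$. On the $x_1$-Fourier mode $n_1$ with $|n_1|\ge2$, this is the operator
$$in_1\sin x_2\,\big(1-(n_1^2-\partial_2^2)^{-1}\big),$$
which is bounded and injective on $L^2(\mathbb T)$. Its square is injective as well. Hence $\bar u$ does not depend on $x_1$, and the claim follows.

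So at $\eta\le1/3$ the regularized flow collapses onto shear flows, while at $\eta>1/3$ it converges to a global solution that retains its initial datum.

## References

1. A. A. Alikhanov, A priori estimates for solutions of boundary value problems for fractional-order equations, *Differ. Equ.* 46 (2010), 660–666.
2. A. Bensoussan and R. Temam, Équations stochastiques du type Navier–Stokes, *J. Funct. Anal.* 13 (1973), 195–222.
3. P. M. de Carvalho-Neto and G. Planas, Mild solutions to the time fractional Navier–Stokes equations in $\mathbb R^N$, *J. Differential Equations* 259 (2015), 2948–2980.
4. R. Chaudhary, S. Reich and J. J. Nieto, Existence and approximate controllability results for time-fractional stochastic Navier-Stokes equations, arXiv:2408.17173.
5. Z.-Q. Chen, K.-H. Kim and P. Kim, Fractional time stochastic partial differential equations, *Stochastic Process. Appl.* 125 (2015), 1470–1499.
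6. G. Da Prato and A. Debussche, Two-dimensional Navier–Stokes equations driven by a space-time white noise, *J. Funct. Anal.* 196 (2002), 180–210.
7. L. Daw and A. Lechiheb, Fractional Navier-Stokes equations with Caputo derivative driven by Hermite noise, arXiv:2604.10602.
8. F. Flandoli, L. Galeati and D. Luo, Delayed blow-up by transport noise, *Comm. Partial Differential Equations* 46 (2021), 1757–1788.
9. F. Flandoli and D. Gatarek, Martingale and stationary solutions for stochastic Navier–Stokes equations, *Probab. Theory Related Fields* 102 (1995), 367–391.
10. F. Flandoli and D. Luo, High mode transport noise improves vorticity blow-up control in 3D Navier–Stokes equations, *Probab. Theory Related Fields* 180 (2021), 309–363.
11. R. Gorenflo, A. A. Kilbas, F. Mainardi and S. V. Rogosin, *Mittag-Leffler Functions, Related Topics and Applications*, Springer, 2014.
12. D. Henry, *Geometric Theory of Semilinear Parabolic Equations*, Lecture Notes in Math. 840, Springer, 1981.
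13. A. J. Majda and A. L. Bertozzi, *Vorticity and Incompressible Flow*, Cambridge University Press, 2002.
14. C. Marchioro, An example of absence of turbulence for any Reynolds number, *Comm. Math. Phys.* 105 (1986), 99–106.
15. D. Nualart, *The Malliavin Calculus and Related Topics*, 2nd ed., Springer, 2006.
16. V. Vergara and R. Zacher, Lyapunov functions and convergence to steady state for differential equations of fractional order, *Math. Z.* 259 (2008), 287–309.
17. M. Zähle, Integration with respect to fractal functions and stochastic calculus. I, *Probab. Theory Related Fields* 111 (1998), 333–374.
18. S. Zhang and Z. Yin, Singular stochastic heat equations with fractional memory, arXiv:2610.23189.
19. G. Zou, G. Lv and J.-L. Wu, Stochastic Navier–Stokes equations with Caputo derivative driven by fractional noises, *J. Math. Anal. Appl.* 461 (2018), 595–609.
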